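# Exact Rates and Limit Directions of the Block Majorize-Minimize Subspace Approach on Subanalytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast, and from which direction, the block majorize-minimize subspace algorithm approaches its limit when the objective is subanalytic, coercive and has a Lipschitz gradient. The Kurdyka-Łojasiewicz (KL) theory only bounds the error from above. We attach to each critical point a finite set of rational numbers that depends on the objective alone. For all admissible blocks, subspaces and metrics, the iterates either converge linearly, or have an error of exact order $k^{-1/(\ell-2)}$ with $\ell>2$ in this set. Each such $\ell$ occurs for some one-block instance. The same alternative holds for abstract descent sequences on lower semicontinuous globally subanalytic functions, provided that iterates and values converge to a point of the graph. We then consider periodic block orders with full block steps, $\mathcal C^3$ objectives and locally Lipschitz metrics. In this class, the rescaled error of every sublinearly convergent sequence has a limit if and only if the order is invariant under time reversal, up to a shift. Thus, in the sublinear regime, the analogue of Thom's gradient conjecture holds for two alternating blocks and for symmetric sweeps. It fails for cyclic sweeps over three or more blocks, even on convex functions.

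**Keywords** Block alternating method, majorization-minimization, Kurdyka-Łojasiewicz, exact convergence rate, gradient conjecture, subanalytic function.

## 1 Introduction

We are interested in the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ F(x), \tag{1}$$

where $F$ is coercive, has a Lipschitz gradient and is subanalytic (for instance real analytic or semi-algebraic). Convexity is not required.

Chouzenoux and Fest [1] address (1) with the Block Majorize-Minimize Subspace (B2MS) algorithm. It adds three acceleration devices to gradient descent: a metric given by a quadratic majorant, a search subspace [2], and block updates in a quasi-cyclic order. They show that the iterates converge to a critical point $x^*$ and that, when the Kurdyka-Łojasiewicz (KL) exponent $\theta$ exceeds $1/2$,

$$\|x_k-x^*\|=\mathcal O\big(k^{-\frac{1-\theta}{2\theta-1}}\big). \tag{2}$$

Estimate (2) goes back to Attouch and Bolte [3]. It has become the standard rate statement for the descent methods of [4,5,6,7], and much effort goes into computing $\theta$ (see [8]). Yet it is only an upper bound, and it is the same as for plain gradient descent. It does not say whether the three devices change the order of convergence, whether a sequence has an order at all, or whether $\theta$ is the quantity that governs it.

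More is known in continuous time. For the gradient flow of an analytic function, Kurdyka, Mostowski and Parusiński [9] proved Thom's conjecture that the direction $(x-x^*)/\|x-x^*\|$ converges. Their proof shows that $F-F(x^*)$ behaves like a power of $\|x-x^*\|$, with finitely many possible exponents. Choi and Hung [10] obtained rates and directions for slowly converging solutions of evolution equations, through perturbed gradient flows. In both works the velocity is asymptotically a gradient for a fixed metric, which is not the case for B2MS. In discrete time, exact rates are known for some alternating projection problems [11], and the alignment of gradient descent near generic minimizers is described in [12]. We know of no such result for general descent sequences or block orders.

In this paper we introduce a finite set $\Lambda(F,x^*)\subset\mathbb Q$, which we call the rate spectrum, and we prove the following.

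- Every B2MS sequence converges linearly, or has an error of exact order $k^{-1/(\ell-2)}$ for some $\ell>2$ in the spectrum. Every such $\ell$ is realized by a one-block instance. The alternative uses only the usual descent inequalities, and we prove it for nonsmooth globally subanalytic functions (Theorems 1 and 2).
- At a strict local minimizer whose best KL exponent exceeds $1/2$, every instance of B2MS attains (2) from an open set of initial points. At a non-isolated minimizer, (2) may be attained by no sequence (Theorem 3).
- For periodic orders, full block steps and sufficiently smooth data, the vector $k^{1/(\ell-2)}(x_k-x^*)$ converges whenever the order is reversible. For every other periodic order, there is a convex analytic problem on which almost every sequence spirals around its limit (Theorem 4).

Section 2 sets the notation, the algorithm and the assumptions. Section 3 collects the technical lemmas. Section 4 contains the main results, and Section 5 concludes.

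## 2 Block MM subspace algorithm

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm. For $\mathcal S\subset\{1,\dots,N\}$, the restriction of a vector $x$ to $\mathcal S$ is $x^{(\mathcal S)}$, and the corresponding diagonal block of a matrix $H$ is $H^{(\mathcal S)}$. The relation $u_k\asymp v_k$ means that $u_k/v_k$ stays between two positive constants for large $k$. A sequence *converges linearly* if its error is $\mathcal O(\varepsilon^k)$ for some $\varepsilon\in]0,1[$. The letters $c,c'$ denote positive constants that may change from line to line.

Let $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc), with limiting subdifferential $\partial f$. We set $s(x)\triangleq\operatorname{dist}(0,\partial f(x))$, so that $s=\|\nabla f\|$ wherever $f$ is $\mathcal C^1$. A sequence $(y_n)$ in $\operatorname{dom}f$ is a *descent sequence* with constant $a>0$ if

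$$(\forall n\in\mathbb N)\quad f(y_n)-f(y_{n+1})\ge a\big(\|y_{n+1}-y_n\|^2+s(y_{n+1})^2\big). \tag{3}$$

The sufficient decrease and relative error conditions of [4] imply (3).

We say *definable* for globally subanalytic. Semi-algebraic functions are definable, and so are continuous subanalytic functions restricted to a closed ball. We use the following facts; see [13] for (F1)-(F3) and [14] for (F4)-(F5).

- **(F1)** Sets described by first-order formulas in definable data are definable. Definable choice and curve selection hold.
- **(F2)** A definable function $\varphi$ on $]0,\varepsilon[$ has a Puiseux expansion at $0$, which can be differentiated termwise. So either $\varphi$ vanishes near $0$, or $|\varphi(t)|\sim ct^q$ with $q\in\mathbb Q$. If $\varphi$ is bounded, it has a limit and $t\varphi'(t)=\mathcal O(t^\delta)$ for some $\delta>0$.
- **(F3)** In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded. In a definable family of curves $w$, the coordinates are piecewise $\mathcal C^1$ and monotone, with a uniformly bounded number of pieces. Hence $\int\|w'\|$ is uniformly bounded if the curves lie in a fixed bounded set.
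- **(F4)** If $f$ is lsc and definable and $w$ is a definable curve in $\operatorname{dom}f$ along which $s$ is finite, then $|(f\circ w)'|\le s(w)\|w'\|$ outside a finite set.
- **(F5)** For such an $f$, a bounded set $X$ and $\xi\in\mathbb R$, there are $\kappa,\zeta>0$ and $\theta\in]0,1[$ such that $s(x)\ge\kappa(f(x)-\xi)^\theta$ whenever $x\in X$ and $0<f(x)-\xi<\zeta$.

We call $\theta$ a *KL exponent at* $x^*$ if (F5) holds for $\xi=f(x^*)$ and some neighbourhood $X$ of $x^*$.

**Definition 1** Let $f$ be lsc and definable, and $x^*\in\operatorname{dom}f$. A *valley* at $x^*$ is a definable curve $w:]0,\varepsilon[\to\operatorname{dom}f$ with $\|w(t)-x^*\|=t$ such that, for some $\ell>0$ and as $t\to0$,

$$f(w(t))-f(x^*)\sim c\,t^\ell,\qquad s(w(t))=\mathcal O(t^{\ell-1}).$$

The *rate spectrum* $\Lambda(f,x^*)\subset\mathbb Q$ is the set of the exponents $\ell$ of all valleys at $x^*$.

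The definition is local, so it applies to $F$. For example, the spectrum of $x_1^2+x_2^4+x_3^6$ at the origin is $\{2,4,6\}$.

In the proofs we translate so that $x^*=0$ and $f(x^*)=0$, and we write

$$\mathcal U_\delta\triangleq\{x:\ 0<\|x\|<\delta,\ 0<f(x)<\delta\},\qquad \mathcal V_\mu\triangleq\{x\in\mathcal U_1:\ \|x\|s(x)\le\mu f(x)\},\qquad \varphi_p(x)\triangleq\frac{f(x)}{\|x\|^p}.$$

### 2.2 B2MS scheme

Let $\mathbb S=\{\mathcal S^1,\dots,\mathcal S^C\}$ be a family of possibly overlapping blocks. At iteration $k$, the scheme of [1] selects $\mathcal S_k\in\mathbb S$ and a matrix $D_k$ with $|\mathcal S_k|$ rows. It uses a symmetric positive definite matrix $A_k=A^{(\mathcal S_k)}(x_k)$ such that, for all $h$ supported in $\mathcal S_k$,

$$F(x_k+h)\le Q_k(h^{(\mathcal S_k)}),\qquad Q_k(v)\triangleq F(x_k)+\langle\nabla F^{(\mathcal S_k)}(x_k),v\rangle+\tfrac12\langle v,A_kv\rangle. \tag{4}$$

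The entries outside $\mathcal S_k$ are left unchanged, and

$$x_{k+1}^{(\mathcal S_k)}=x_k^{(\mathcal S_k)}+\underset{v\in\operatorname{ran}D_k}{\arg\min}\ Q_k(v). \tag{5}$$

### 2.3 Assumptions

**Assumption 1.** The blocks cover $\{1,\dots,N\}$, and for some $K\ge1$ each block is selected at least once in any $K$ consecutive iterations.

**Assumption 2.** $F$ is coercive and differentiable, and $\nabla F$ is $B$-Lipschitz.

**Assumption 3.** There are $\gamma_0,\gamma_1>0$ such that each $\operatorname{ran}D_k$ contains a vector $d_k$ with

$$\langle d_k,\nabla F^{(\mathcal S_k)}(x_k)\rangle\le-\gamma_0\|\nabla F^{(\mathcal S_k)}(x_k)\|^2,\qquad \|d_k\|\le\gamma_1\|\nabla F^{(\mathcal S_k)}(x_k)\|.$$

**Assumption 4.** There are $\eta,\nu>0$ such that $\eta I\preceq A_k\preceq\nu I$ for all $k$.

**Assumption 5.** $F$ is subanalytic.

**Assumption 6.** $\mathcal S_k=\mathcal S^{i_k}$ for a $K$-periodic sequence $(i_k)_{k\in\mathbb Z}$, and $D_k=I$ for all $k$. The function $F$ is $\mathcal C^3$ and each map $A^{(\mathcal S)}(\cdot)$ is locally Lipschitz.

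Assumptions 1-4 are those of [1], without the rank condition on $D_k$. Assumption 5 is the usual sufficient condition for the KL inequality assumed there. Assumption 6 is used only in Section 4.3.

A periodic order is *reversible* if there is $j\in\mathbb Z$ such that $i_{j-k}=i_k$ for all $k$. The orders with periods $(1,2)$ and $(1,2,\dots,C,\dots,2)$ are reversible. The cyclic order $(1,\dots,C)$ with $C\ge3$ is not, and neither is $(1,1,2,1,2,2)$.

## 3 Technical lemmas

Lemmas 1-4 lead to the exact rates, and Lemmas 5-7 to the limit directions.

**Lemma 1** *Under Assumptions 1-4, for all $k$ and $n$,*

$$F(x_k)-F(x_{k+1})\ge\tfrac\eta2\|x_{k+1}-x_k\|^2,\qquad \eta\|x_{k+1}-x_k\|\le\|\nabla F^{(\mathcal S_k)}(x_k)\|\le\tfrac{\gamma_1\nu}{\gamma_0}\|x_{k+1}-x_k\|, \tag{6}$$

$$\sum_{k=nK}^{(n+1)K-1}\|x_{k+1}-x_k\|\le\Big(\tfrac{2K}{\eta}\big(F(x_{nK})-F(x_{(n+1)K})\big)\Big)^{1/2}. \tag{7}$$

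*Moreover, $y_n\triangleq x_{nK}$ is a descent sequence, with a constant depending only on $(B,C,K,\gamma_0,\gamma_1,\eta,\nu)$.*

*Proof.* The minimizer $v$ in (5) satisfies $\langle u,\nabla F^{(\mathcal S_k)}(x_k)+A_kv\rangle=0$ for all $u\in\operatorname{ran}D_k$. Taking $u=v$ and using (4) gives the first two inequalities in (6). Taking $u=d_k$ gives the third. The Cauchy-Schwarz inequality then gives (7).

Let $\lambda_n$ be the left side of (7). Each block $\mathcal S$ is updated during this window, so $\|\nabla F^{(\mathcal S)}(y_{n+1})\|\le(B+\gamma_1\nu/\gamma_0)\lambda_n$. Since also $\|y_{n+1}-y_n\|\le\lambda_n$, (3) follows from (7). □

**Lemma 2** *Let $(y_n)$ be a descent sequence such that $f(y_n)\to\xi\in\mathbb R$ and $e_n\triangleq f(y_n)-\xi>0$. Suppose that $s(y_n)\ge\kappa e_n^\theta$ for large $n$, with $\kappa>0$ and $\theta\in[1/2,1[$. Then*

$$\sqrt a\sum_{m\ge n}\|y_{m+1}-y_m\|\le\sum_{m\ge n}(e_m-e_{m+1})^{1/2}=\mathcal O(e_n^{1-\theta}). \tag{8}$$

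*Furthermore, $(e_n)$ converges linearly if $\theta=1/2$, and $e_n=\mathcal O(n^{-1/(2\theta-1)})$ otherwise.*

*Proof.* For large $n$ we have $e_n\le1$ and $\Delta_n\triangleq e_n-e_{n+1}\ge a\kappa^2e_{n+1}^{2\theta}$. This gives the linear rate when $\theta=1/2$.

If $e_{n+1}\ge e_n/2$, then $\Delta_n\ge ce_n^{2\theta}$. Hence $\Delta_n^{1/2}\le c'\Delta_ne_n^{-\theta}$ and $e_{n+1}^{1-2\theta}-e_n^{1-2\theta}\ge(2\theta-1)c$. If $e_{n+1}<e_n/2$, then $\Delta_n^{1/2}\le e_n^{1-\theta}$ and $e_{n+1}^{1-2\theta}-e_n^{1-2\theta}\ge2^{2\theta-1}-1$. In both cases $\Delta_n^{1/2}=\mathcal O(e_n^{1-\theta}-e_{n+1}^{1-\theta})$. Summing these inequalities proves the lemma. □

In the next two lemmas, $f$ is lsc and definable, $f(0)=0$ and $\Lambda=\Lambda(f,0)$.

**Lemma 3**

*(i) There are $c_0,\delta>0$ such that $\|x\|s(x)\ge c_0f(x)$ on $\mathcal U_\delta$.*

*(ii) The set $\Lambda$ is finite. For every $\mu>0$ there are $\delta\in]0,1]$ and $\Gamma\ge1$ such that each $x\in\mathcal V_\mu\cap\mathcal U_\delta$ satisfies*

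$$\Gamma^{-1}\le\varphi_\ell(x)\le\Gamma\quad\text{for some }\ell\in\Lambda. \tag{9}$$

*(iii) If $\theta$ is a KL exponent at $0$, then $\ell\le1/(1-\theta)$ for all $\ell\in\Lambda$.*

*Proof.* (i) Otherwise, curve selection gives a definable curve with $\|w(t)\|=t$, $f(w(t))\sim ct^q$ for some $q>0$, and $ts(w(t))/f(w(t))\to0$. By (F2) applied to $w(t)/t$, the derivative $w'(t)$ tends to a unit vector. Then (F4) gives $ts(w(t))/f(w(t))\ge q+o(1)$, a contradiction.

(ii) Let $Z_\mu(t)\triangleq\{f(x):x\in\mathcal V_\mu,\ \|x\|=t\}$. By (F3), this set has at most $m$ components, with $m$ independent of $(\mu,t)$. Fix $\mu$. For $u\in Z_\mu(t)$, choose definably a point $x(t,u)\in\mathcal V_\mu$ of norm $t$ and value $u$. For fixed $t$, (F4) gives

$$1\le s(x(t,u))\,\|\partial_ux(t,u)\|\le\mu u\,\|\partial_u(x(t,u)/t)\|$$

for all but finitely many $u$. The curves $u\mapsto x(t,u)/t$ lie on the unit sphere. By (F3), $\int_{Z_\mu(t)}du/u$ is therefore bounded uniformly in $t$. So two elements of the same component of $Z_\mu(t)$ have a uniformly bounded ratio.

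For small $t$ the number of components is constant. Their midpoints are definable functions $u_j(t)\sim c_jt^{\ell_j}$ with $\ell_j\ge0$. If $\delta$ is small and $t<\delta$, the components with $\ell_j=0$ do not meet $]0,\delta[$. If $\ell_j>0$, then $t\mapsto x(t,u_j(t))$ is a valley of exponent $\ell_j$. This proves (9).

It also shows that the valleys contained in $\mathcal V_\mu$ have at most $m$ distinct exponents. The sets $\mathcal V_\mu$ increase with $\mu$, and every valley lies in one of them for small $t$. Hence $|\Lambda|\le m$.

(iii) Along a valley, (F5) gives $t^{\ell\theta}=\mathcal O(t^{\ell-1})$, that is $\ell\theta\ge\ell-1$. □

We now fix some constants. Given $a>0$, take a KL exponent $\theta\ge1/2$ at $0$, a number $L>1/(1-\theta)$, and $\mu\triangleq L/a$. Let $(\delta_0,\Gamma)$ be given by Lemma 3(ii) for this $\mu$. Choose $b\in]0,a[$ such that

$$2b<\Gamma^{-1},\qquad \big(1-\sqrt{b/a}\big)^L\ge\tfrac12. \tag{10}$$

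**Lemma 4** *Let $p\in[2,L]$. There is $\delta_p\in]0,\delta_0]$ with the following property. Let $x,y\in\mathcal U_{\delta_p}$ satisfy $f(x)-f(y)\ge a(\|y-x\|^2+s(y)^2)$.*

*(i) If $\varphi_2(x)\le b$, then $\|x\|\le2\|y\|$ and $\varphi_p(y)\le2\varphi_p(x)$. If in addition $y\notin\mathcal V_\mu$, then $\varphi_p(y)\le\varphi_p(x)$.*

*(ii) If $\varphi_p(x)\le b$, then $\varphi_p(y)\le b$.*

*Proof.* (i) We have $\|y-x\|^2\le f(x)/a\le(b/a)\|x\|^2$, so $(\|x\|/\|y\|)^L\le2$ by (10). Put $\chi\triangleq f(x)/f(y)-1\ge0$. Then

$$\frac{\varphi_p(y)}{\varphi_p(x)}=\frac{(\|x\|/\|y\|)^p}{1+\chi}\le\frac2{1+\chi}.$$

Only the case $y\notin\mathcal V_\mu$ with $\chi<1$ remains. In that case

$$\chi f(y)\ge2a\|y-x\|s(y)\ge2L\,\frac{\|y-x\|}{\|y\|}f(y).$$

Hence $(\|x\|/\|y\|)^p\le(1+\chi/(2L))^L\le e^{\chi/2}\le1+\chi$, as required.

(ii) Since $\|x\|<1$, we have $\varphi_2(x)\le b$, and (i) applies. This settles the case $y\notin\mathcal V_\mu$. If $y\in\mathcal V_\mu$, take $\ell$ as in (9). If $\ell\le p$, then $\varphi_p(y)\ge\Gamma^{-1}>2b$, which contradicts (i). So $\ell>p$ and $\varphi_p(y)\le\Gamma\|y\|^{\ell-p}$. As $\Lambda$ is finite, this is at most $b$ when $\delta_p$ is small. □

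**Lemma 5** *Let $f$ be definable and $\mathcal C^1$ near $0$, let $\ell>2$ be rational, $\alpha\triangleq1/(\ell-2)$ and $\rho>0$. Let $y$ be a locally Lipschitz curve such that, for large $t$,*

$$y'=-\nabla f(y)+\epsilon\ \ \text{a.e.},\qquad \|y(t)\|=\mathcal O(t^{-\alpha}),\qquad |f(y(t))|=\mathcal O(t^{-\ell\alpha}),\qquad \int_t^{\infty}\|\epsilon\|^2=\mathcal O(t^{-1-2\alpha-\rho}).$$

*Then $t^\alpha y(t)$ converges as $t\to+\infty$.*

*Proof.* Put $\tau=\log t$, $\lambda=t^{-\alpha}$, $z=y/\lambda$ and

$$\Phi_\lambda(z)\triangleq\lambda^{-\ell}f(\lambda z)-\tfrac\alpha2\|z\|^2 .$$

This family is definable. Since $\alpha(\ell-1)=1+\alpha$,

$$\frac{dz}{d\tau}=-\nabla\Phi_\lambda(z)+\tilde\epsilon,\qquad \tilde\epsilon\triangleq t^{1+\alpha}\epsilon,\qquad \int_\tau^{\tau+1}\|\tilde\epsilon\|^2\,d\tau'=\mathcal O(e^{-\rho\tau}). \tag{11}$$

For some $r>0$, the point $z$ eventually stays in $Z_\lambda\triangleq\{z:\|z\|\le r,\ |\Phi_\lambda(z)|\le r\}$.

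*Step 1.* We claim that, for some $\delta>0$ and all small $\lambda$,

$$(\forall z\in Z_\lambda)\quad|\lambda\,\partial_\lambda\Phi_\lambda(z)|\le c\lambda^\delta(1+\|\nabla\Phi_\lambda(z)\|). \tag{12}$$

Choose definably a maximizer $\bar z(\lambda)$ of $|\partial_\lambda\Phi_\lambda|/(1+\|\nabla\Phi_\lambda\|)$ over the compact set $Z_\lambda$. The functions $\bar z$ and $\bar\phi(\lambda)\triangleq\Phi_\lambda(\bar z(\lambda))$ are bounded. By (F2), $\lambda\bar z'$ and $\lambda\bar\phi'$ are $\mathcal O(\lambda^\delta)$. At $\bar z(\lambda)$ we have $\partial_\lambda\Phi_\lambda=\bar\phi'-\langle\nabla\Phi_\lambda,\bar z'\rangle$, which gives (12).

Along the curve, write $\phi(\tau)=\Phi_\lambda(z)$ and $g(\tau)=\|\nabla\Phi_\lambda(z)\|$. By (11), (12) and Young's inequality,

$$\phi'\le-\tfrac12g^2+\|\tilde\epsilon\|^2+c\lambda^\delta. \tag{13}$$

The last two terms are integrable and $\phi$ is bounded. So $\phi$ has a limit $\phi_\infty$.

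*Step 2.* We claim that, for some $\vartheta\in]1/2,1[$ and after reducing $\delta$,

$$|\phi-\phi_\infty|^\vartheta\le g+\lambda^\delta\quad\text{for large }\tau. \tag{14}$$

For $u\in]0,1[$ and small $\lambda$, let

$$\omega(\lambda,u)\triangleq\min\Big(\{1\}\cup\{\|\nabla\Phi_\lambda(z)\|:\ \|z\|\le r,\ |\Phi_\lambda(z)-\phi_\infty|=u\}\Big).$$

Where $\omega<1$, choose definably a minimizer $z(\lambda,u)$. The chain rule gives $1\le\omega\,\|\partial_uz\|$ for all but finitely many $u$. By (F3), $\int_0^1du/\omega(\lambda,u)$ is bounded uniformly in $\lambda$.

The limit $\omega_0(u)\triangleq\lim_{\lambda\to0}\omega(\lambda,u)$ exists and is definable, and $1/\omega_0$ is integrable by Fatou's lemma. By (F2), there is $\vartheta\in]1/2,1[$ with $\omega_0(u)>u^\vartheta$ for small $u$. For such $u$, let $\bar\lambda(u)>0$ be the largest number, below a fixed small constant, such that $\omega(\lambda,u)\ge u^\vartheta$ for all $\lambda<\bar\lambda(u)$. This function is definable, so $\bar\lambda(u)\ge u^q$ for some $q>0$ and all small $u$.

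Now take $u=|\phi-\phi_\infty|$. Either $\lambda<u^q$, and then $g\ge u^\vartheta$, or else $u^\vartheta\le\lambda^{\vartheta/q}$. This proves (14).

*Step 3.* Let $2\sigma\triangleq\min(\rho,\alpha\delta)$, $h\triangleq g+e^{-\sigma\tau}$ and $J(\tau)\triangleq\int_\tau^\infty h^2$. Integrating (13), then using (14) and $1/\vartheta<2$, we obtain

$$J\le c\big(|\phi-\phi_\infty|+e^{-2\sigma\tau}\big)\le c'h^{1/\vartheta}.$$

Therefore $-(J^{1-\vartheta})'=(1-\vartheta)h^2J^{-\vartheta}\ge ch$, and $g$ is integrable. So is $\|\tilde\epsilon\|$, by (11). Thus $z$ has finite length. □

The last two lemmas are linear algebra. Fix a $K$-periodic order in which every block occurs, a symmetric matrix $H$, and positive definite matrices $A^{(\mathcal S)}\succeq H^{(\mathcal S)}$. Let $P_k$ be the matrix $(A^{(\mathcal S_k)})^{-1}$ padded with zeros to size $N$, and set

$$M\triangleq\sum_{k=0}^{K-1}P_k(I-HP_{k-1})\cdots(I-HP_0). \tag{15}$$

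Apply one period of full block steps to $x\mapsto\langle g_0,x\rangle+\frac12\langle x,Hx\rangle$, starting from $0$. The gradients satisfy $g_{k+1}=(I-HP_k)g_k$, the steps are $-P_kg_k$, and the total displacement is $-Mg_0$.

**Lemma 6** *The matrix $M$ is invertible, and $R\triangleq M^{-1}$ satisfies $R+R^\top\succ H$. There is $c>0$ such that $T\triangleq I-MH$ satisfies*

$$(\forall v\in\mathbb R^N)\quad\langle Tv,HTv\rangle\le\langle v,Hv\rangle-c\|Hv\|^2. \tag{16}$$

*If the order is reversible, the form $\beta(v,v')\triangleq\langle Rv,v'\rangle$ is symmetric on $\ker H$.*

*Proof.* If $g_0\neq0$, some step is nonzero, because the blocks cover all coordinates. Every nonzero step strictly decreases the quadratic function. So $v=-Mg_0$ satisfies $\langle g_0,v\rangle+\frac12\langle v,Hv\rangle<0$. This shows that $M$ is invertible and that $R+R^\top\succ H$.

For any $v$, put $u=MHv$, so that $Hv=Ru$. Then $\langle Tv,HTv\rangle=\langle v,Hv\rangle-\langle u,(R+R^\top-H)u\rangle$, which gives (16).

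Let $v,v'\in\ker H$ and $g_0=-Rv$. Then $g_K=g_0+Hv=g_0$. So the order shifted by one position, started with the gradient $g_1$, also has total displacement $v$. Its matrix $\tilde R$ thus satisfies $\tilde Rv=-g_1$. As $g_1-g_0\in\operatorname{ran}H$, we get $\langle\tilde Rv,v'\rangle=\langle Rv,v'\rangle$. Shifting the order therefore leaves $\beta$ unchanged on $\ker H$.

Expanding (15) gives

$$M=\sum_{j\ge1}\ \sum_{0\le k_1<\dots<k_j<K}(-1)^{j-1}P_{k_j}H\cdots HP_{k_1}.$$

So reversing the period replaces $M$ by $M^\top$, and exchanges the two arguments of $\beta$. For a reversible order, the reversal is a shift. □

**Lemma 7** *Consider a non-reversible $K$-periodic order on $C$ letters, all of which occur. Take $C$ disjoint blocks of size $K-1$ and $A^{(\mathcal S)}=I$. There is $H\succeq0$, with $H^{(\mathcal S)}\prec I$ for all $\mathcal S$, such that $\ker H$ is a plane on which $\beta$ is not symmetric.*

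*Proof.* Non-reversibility forces $K\ge3$. Let $T_1,\dots,T_C$ be symmetric matrices of size $K-1$ with $0\prec T_i\prec I$. Set $J_i\triangleq(I-T_i)^{1/2}$, $J\triangleq[J_1|\cdots|J_C]$ and $H\triangleq J^\top J$. The diagonal blocks of $H$ are $I-T_i\prec I$. Suppose that $\beta$ is symmetric on $\ker H$ for every such choice.

For $u=(u^1,\dots,u^C)\in\mathbb R^N$, the $K$-periodic sequence

$$z_k\triangleq-\sum_{j<k}T_{i_{k-1}}\cdots T_{i_{j+1}}J_{i_j}u^{i_j}$$

solves $z_{k+1}=T_{i_k}z_k-J_{i_k}u^{i_k}$. Hence $g_k\triangleq u+J^\top z_k$ solves $g_{k+1}=(I-HP_k)g_k$. The displacement $v(u)\triangleq-\sum_{k=0}^{K-1}P_kg_k$ satisfies $Jv(u)=z_K-z_0=0$ and $Rv(u)=-g_0$. For two vectors $u$ and $\tilde u$, it follows that

$$\beta(v(\tilde u),v(u))=-\langle\tilde u,v(u)\rangle=\sum_{k=0}^{K-1}\langle\tilde u^{i_k},u^{i_k}\rangle-\sum_{p,q=1}^C\langle J_p\tilde u^p,\Theta_{pq}J_qu^q\rangle,$$

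where

$$\Theta_{pq}\triangleq\sum_{0\le k<K,\ i_k=p}\ \ \sum_{j<k,\ i_j=q}T_{i_{k-1}}\cdots T_{i_{j+1}}.$$

The $J_i$ are invertible, so $\Theta_{pq}=\Theta_{qp}^\top$ for all $p,q$. Replace each $T_i$ by $tT_i$, with $t\in]0,1]$, and compare the coefficients of $t^{K-2}$. This retains the terms with $k-j=K-1$. The resulting polynomial identity holds on an open set of tuples of symmetric matrices, hence for all such tuples.

We test it with $p=i_{K-1}$, $q=i_0$ and

$$T_i=\sum_{1\le l\le K-2,\ i_l=i}\big(\mathbf e_{l+1}\mathbf e_l^\top+\mathbf e_l\mathbf e_{l+1}^\top\big),$$

where $(\mathbf e_l)$ is the canonical basis. The $(K-1,1)$ entry of a product $T_{a_{K-2}}\cdots T_{a_1}$ is $1$ if $a_l=i_l$ for all $l$, and $0$ otherwise. On the side of $\Theta_{pq}$, this entry is at least $1$, because of the term $(k,j)=(K-1,0)$. On the side of $\Theta_{qp}^\top$, it counts the indices $k$ such that $i_{k-l}=i_l$ for $0\le l\le K-1$. There is none, since the order is not reversible. This is a contradiction.

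So for some choice of the $T_i$, the form $\beta$ is not symmetric on some plane $E\subset\ker H$. Add to $H$ a small positive multiple of the orthogonal projector onto $E^\perp$. The kernel becomes $E$. The other properties persist, because $R$ depends continuously on $H$. □

Lemmas 1 and 2 are variants of estimates in [1] and [3,7]. Lemma 3(i) is a Bochnak-Łojasiewicz inequality, and Lemma 3(ii) is a nonsmooth relative of the finiteness of characteristic exponents in [9]. The use of the ratios $\varphi_p$ also comes from [9]; Lemma 4 shows that (3) alone is enough to control them. Lemma 5 is close to the perturbed gradient conjecture of [10], and it uses the ideas of [9] and the length argument of [15]. We included a proof because our errors are controlled only in mean square. The inequality $R+R^\top\succ H$ is classical for matrix splittings [16].

## 4 Asymptotic behaviour

We first determine the possible rates. We then compare them with the KL bound (2), and finally study the direction of approach.

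### 4.1 Exact convergence rates

**Theorem 1** *Let $f$ be proper, lsc and definable. Let $(y_n)$ be a descent sequence with $y_n\to x^*\in\operatorname{dom}f$ and $f(y_n)\to f(x^*)$. Then either $(y_n)$ converges linearly, or there is $\ell>2$ in the finite set $\Lambda(f,x^*)$ such that*

$$\|y_n-x^*\|\asymp\sum_{m\ge n}\|y_{m+1}-y_m\|\asymp n^{-\frac1{\ell-2}},\qquad f(y_n)-f(x^*)\asymp n^{-\frac\ell{\ell-2}}.$$

*Proof.* Put $r_n=\|y_n\|$ and $e_n=f(y_n)\ge0$. If some $e_n$ vanishes, then (3) shows that the sequence is constant from that index on. So assume that $e_n>0$, and hence $r_n>0$, for all $n$. The sequence eventually stays in every $\mathcal U_\delta$. We use the constants fixed before Lemma 4.

Suppose that $\varphi_2(y_n)>b$ for all large $n$. Lemma 3(i) gives $s(y_n)\ge c_0e_n/r_n\ge c_0\sqrt{be_n}$, and the convergence is linear by Lemma 2.

Otherwise, Lemma 4(ii) with $p=2$ gives

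$$\varphi_2(y_n)\le b\quad\text{for all large }n. \tag{17}$$

We show that (17) implies the second alternative.

*Step 1: choice of $\ell$.* The sequence visits $\mathcal V_\mu$ infinitely often. If it did not, $\varphi_L(y_n)$ would eventually be nonincreasing by Lemma 4(i), so that $e_n=\mathcal O(r_n^L)$. But $r_n=\mathcal O(e_n^{1-\theta})$ by (8), and $L(1-\theta)>1$. This contradicts $e_n\to0$.

Let $\ell$ be the smallest element of $\Lambda$ for which (9) holds at infinitely many of these visits. By (17) and $b<\Gamma^{-1}$, we have $\ell>2$. By Lemma 3(iii), $\ell<L$.

*Step 2: comparison of $e_n$ and $r_n^\ell$.* We claim that

$$b<\varphi_\ell(y_n)\le\Gamma\quad\text{for all large }n. \tag{18}$$

If $\varphi_\ell(y_n)\le b$ at one sufficiently large index, then Lemma 4(ii) propagates this bound to all later ones. This is impossible, since $\varphi_\ell(y_n)\ge\Gamma^{-1}$ infinitely often.

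For the upper bound, every late visit to $\mathcal V_\mu$ satisfies (9) with an exponent at least $\ell$, so $\varphi_\ell(y_n)\le\Gamma$ there. At the other late indices, $\varphi_\ell(y_n)\le\varphi_\ell(y_{n-1})$ by Lemma 4(i). This proves (18).

*Step 3: upper bounds.* By Lemma 3(i) and (18), $s(y_n)\ge c_0b^{1/\ell}e_n^{1-1/\ell}$ for large $n$. Lemma 2, with exponent $1-1/\ell$, gives

$$e_n=\mathcal O\big(n^{-\frac\ell{\ell-2}}\big),\qquad r_n\le\sum_{m\ge n}\|y_{m+1}-y_m\|\le\frac1{\sqrt a}\sum_{m\ge n}(e_m-e_{m+1})^{1/2}=\mathcal O\big(n^{-\frac1{\ell-2}}\big). \tag{19}$$

*Step 4: lower bounds.* For large $n$, let $m<n$ be the last index with $r_m\ge2r_n$. It exists and tends to infinity with $n$. Lemma 4(i) gives $r_m\le2r_{m+1}\le4r_n$. By the Cauchy-Schwarz inequality, (3) and (18),

$$r_n^2\le\|y_m-y_n\|^2\le\frac{n\,e_m}{a}\le\frac{n\,\Gamma(4r_n)^\ell}{a}.$$

Thus $r_n\ge cn^{-1/(\ell-2)}$. The lower bound on $e_n$ follows from (18). □

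Theorem 1 applies, on definable problems, to the convergent sequences of the framework of [4], such as those of forward-backward splitting and of PALM [5]. For B2MS it identifies the set of possible sublinear rates.

**Theorem 2** *Under Assumptions 1-5, the B2MS sequence converges to a critical point $x^*$, and exactly one of the following holds.*

*(i) The convergence is linear.*

*(ii) There is $\ell\in\Lambda(F,x^*)$, $\ell>2$, such that*

$$\|x_k-x^*\|\asymp\sum_{j\ge k}\|x_{j+1}-x_j\|\asymp k^{-\frac1{\ell-2}},\qquad F(x_k)-F(x^*)\asymp k^{-\frac\ell{\ell-2}}.$$

*Conversely, let $F$ satisfy Assumptions 2 and 5, and let $\ell\in\Lambda(F,x^*)$ with $\ell>2$. Then some one-block B2MS sequence satisfying Assumptions 1-4 converges to $x^*$ as in (ii), with this $\ell$.*

*Proof.* The iterates are bounded by coercivity, so we may restrict $F$ to a large ball. Lemmas 1 and 2 and (F5) show that the sequence has finite length and that $\nabla F(y_n)\to0$. This recovers [1, Theorem 2].

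Apply Theorem 1 to $y_n=x_{nK}$. For $nK\le k\le(n+1)K$, we have $e_{n+1}\le F(x_k)\le e_n$, and $\|x_k-y_n\|=\mathcal O(\sqrt{e_n})$ by (7). In the linear case, $\sqrt{e_n}=\mathcal O(r_n)$ by Assumption 2. In the other case, $\sqrt{e_n}=o(r_n)$, and (7) and (19) bound the remaining length. This proves the alternative.

For the converse, let $w$ be a valley with $F(w(t))\sim c_1t^\ell$. Then $w'(t)$ tends to a unit vector, and

$$\langle\nabla F(w(t)),w'(t)\rangle\sim c_1\ell t^{\ell-1},\qquad\|\nabla F(w(t))\|\asymp t^{\ell-1}.$$

Set $\alpha=1/(\ell-2)$, $t_k=(\lambda(k+k_0))^{-\alpha}$, $x_k=w(t_k)$ and $d_k=x_{k+1}-x_k$, with $\lambda>0$ to be chosen. We have $d_k=-\alpha\lambda t_k^{\ell-1}(w'(t_k)+o(1))$. So $d_k$ satisfies Assumption 3 when $k_0$ is large, and

$$a_k\triangleq-\frac{\langle\nabla F(x_k),d_k\rangle}{\|d_k\|^2}\longrightarrow\frac{c_1\ell}{\alpha\lambda}.$$

Choose $\lambda$ so that this limit exceeds $B$, and then $k_0$ large. The matrices $A_k=a_kI$ satisfy (4) and Assumption 4. With $D_k=d_k$, the step (5) equals $d_k$. □

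Metrics, subspaces and blocks can therefore affect the sublinear order only by selecting an element of a finite list, which is fixed by $F$.

### 4.2 Sharpness of the KL bound

**Theorem 3** *Let $F$ satisfy Assumptions 2 and 5.*

*(i) Let $x^*$ be a strict local minimizer. Then $\bar\ell\triangleq\max\Lambda(F,x^*)$ exists, and the smallest KL exponent at $x^*$ is $1-1/\bar\ell$. Suppose that $\bar\ell>2$, and fix $C$ and the constants in Assumptions 1-4. There is an open set $\Omega$, with $x^*$ in its closure, such that every B2MS sequence with these constants and $x_0\in\Omega$ satisfies $\|x_k-x^*\|\asymp k^{-1/(\bar\ell-2)}$. This is the order in (2).*

*(ii) Suppose that $N=3$ and that $F$ coincides near $0$ with*

$$P(u,v,z)\triangleq(zu-v^2)^2+u^4+z^8v^2.$$

*Then every KL exponent at $0$ is at least $5/6$, so that (2) gives at best $\mathcal O(k^{-1/4})$. Yet under Assumptions 1-4, every B2MS sequence whose limit is $0$, or is close to $0$, has error $\mathcal O(k^{-1/2})$.*

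*Proof.* (i) Choose definably a minimizer $w(t)$ of $F$ on the sphere of radius $t$, and write $F(w(t))\sim ct^q$. The gradient at $w(t)$ is radial, so its norm is $|(F\circ w)'(t)|$. Hence $w$ is a valley. As $F(x)\ge c'\|x\|^q$ near $0$, we get $q=\bar\ell$. Lemma 3(i) then gives $\|\nabla F\|\ge cF^{1-1/\bar\ell}$ near $0$. No smaller exponent is possible, by Lemma 3(iii).

Let $\bar\ell>2$. Take $a$ from Lemma 1 and $b$ from (10). Choose $p\in]2,\bar\ell[$ larger than all the other elements of $\Lambda$. Choose $r>0$ such that the set $\{0<\|x\|\le(1+B/\eta)r\}$ lies in $\mathcal U_{\delta_p}$ and contains no critical point. Let $m_0>0$ be the minimum of $F$ on $\{r\le\|x\|\le(1+B/\eta)r\}$, and define

$$\Omega\triangleq\{x:\ 0<\|x\|<r,\ F(x)<\min(m_0,b\|x\|^p)\}.$$

This set is open and contains $w(t)$ for small $t$.

Let $x_0\in\Omega$. By (6), $\|x_{k+1}\|\le(1+B/\eta)\|x_k\|$, and $F(x_k)<m_0$ for all $k$. So the sequence stays in the ball of radius $r$, and it converges to $0$.

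Suppose that $y_n\neq0$ and $\varphi_p(y_n)\le b$. Then $\|y_{n+1}-y_n\|\le\sqrt{b/a}\,\|y_n\|$, so $y_{n+1}\ne0$, and Lemma 4(ii) gives $\varphi_p(y_{n+1})\le b$. By induction this holds for all $n$. In particular (17) holds, and the exponent in (18) is at least $p$. It must be $\bar\ell$.

(ii) At the point $(t^3-2t^7,\,t^2,\,t)$ we have $P\sim2t^{12}$ and

$$\nabla P=\big(\mathcal O(t^{13}),\ 10t^{10},\ \mathcal O(t^{11})\big).$$

Hence $\theta\ge5/6$. On the other hand,

$$2u\,\partial_uP+v\,\partial_vP=4(zu-v^2)^2+8u^4+2z^8v^2\ge2P,$$

so $\|(u,v)\|\,\|\nabla P\|\ge P$. The critical points are therefore the points $(0,0,z^*)$, and every valley at such a point satisfies $\|(u,v)\|\ge ct$. Along it, $P\asymp t^4$ if $z^*=0$, because the quartic part of $P$ vanishes only when $u=v=0$. If $z^*\neq0$, then $P\asymp t^2$. All the spectra are thus contained in $\{2,4\}$, and Theorem 2 concludes. □

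A function as in (ii) is obtained by gluing $P$ to $\|\cdot\|^2$ with a $\mathcal C^2$ semi-algebraic cutoff. The link in (i) between growth and KL exponent is known for analytic functions [17]. The point of (i) is that, on $\Omega$, no choice of blocks, subspaces or metrics with the given constants improves on (2).

### 4.3 Limit direction

Under Assumptions 1-6, let $x^*=0$ be the limit and $H=\nabla^2F(0)$. By (4), $\nabla^2F(x_k)^{(\mathcal S_k)}\preceq A_k$. In the limit, $A^{(\mathcal S)}(0)\succeq H^{(\mathcal S)}$ and $A^{(\mathcal S)}(0)\succeq\eta I$ for every block. So Lemma 6 applies to these matrices and defines $M$, $R$, $T$ and $\beta$. We first describe one period of the algorithm.

**Proposition 1** *Under Assumptions 1-6, suppose that case (ii) of Theorem 2 holds. Set $\alpha=1/(\ell-2)$, $\rho=\min(1,\alpha)$, $v_n=y_{n+1}-y_n$ and $\epsilon_n=\|Hv_n\|+\|y_n\|\|v_n\|$. Then*

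$$\nabla F(y_n)=-Rv_n+\mathcal O(\|y_n\|\|v_n\|),\qquad\sum_{m\ge n}\epsilon_m^2=\mathcal O(n^{-1-2\alpha-\rho}). \tag{20}$$

*Proof.* Write $g_k=\nabla F(x_k)$. By (6), during the $n$-th period, $\|x_k\|=\mathcal O(\|y_n\|)$ and $\|g_k\|=\mathcal O(\|\nabla F(y_n)\|)$. Assumption 6 gives

$$x_{k+1}-x_k=-P_kg_k+\mathcal O(\|x_k\|\|g_k\|),\qquad g_{k+1}=g_k+H(x_{k+1}-x_k)+\mathcal O(\|x_k\|\|g_k\|).$$

Hence $v_n=-M\nabla F(y_n)+\mathcal O(\|y_n\|\|\nabla F(y_n)\|)$. As $M$ is invertible, this yields the first part of (20). It also yields $v_{n+1}=Tv_n+\mathcal O(\|y_n\|\|v_n\|)$. By (16),

$$\langle v_{n+1},Hv_{n+1}\rangle\le\langle v_n,Hv_n\rangle-c\|Hv_n\|^2+c'\|y_n\|\|v_n\|^2. \tag{21}$$

Since $\ell\alpha=1+2\alpha$, (3) gives $\sum_{m\ge n}\|v_m\|^2=\mathcal O(n^{-1-2\alpha})$. So there is $n'\in[n/2,n]$ with $\|v_{n'}\|^2=\mathcal O(n^{-2-2\alpha})$. Summing (21) from $n'$ to infinity gives

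$$\sum_{m\ge n}\|Hv_m\|^2=\mathcal O(n^{-2-2\alpha}+n^{-1-3\alpha}).$$

The other term of $\epsilon_m$ contributes $\mathcal O(n^{-1-4\alpha})$. □

The motion is thus asymptotically parallel to $\ker H$, and it is governed there by $\beta$. The symmetric part of $\beta$ acts as a metric, and its antisymmetric part as a rotation.

**Theorem 4** *Consider a $K$-periodic order on $C$ letters, all of which occur.*

*(i) Suppose that Assumptions 1-6 hold with this order, and that the sequence is in case (ii) of Theorem 2. If the order is reversible, or more generally if $\beta$ is symmetric on $\ker\nabla^2F(x^*)$, then $k^{1/(\ell-2)}(x_k-x^*)$ converges to a nonzero vector.*

*(ii) Suppose that the order is not reversible. Then there is a convex, real analytic and semi-algebraic $F$ on $\mathbb R^{C(K-1)}$, with unique minimizer $0$ and $F(0)=0$, such that Assumptions 1-6 hold with disjoint blocks and $A^{(\mathcal S)}=I$, and such that for almost every $x_0$:*

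- *$\|x_k\|\asymp k^{-1/2}$;*
- *the cluster points of $x_k/\|x_k\|$ form a whole circle;*
- *$k^2F(x_k)$ has no limit.*

*Proof of (i).* On $E=\ker H$, the form $\beta$ is symmetric, and it is positive definite by Lemma 6. Write $R$ in blocks along $E\oplus E^\perp$. For large $t$, the matrix

$$G\triangleq\begin{pmatrix}R_{11}&R_{21}^\top\\R_{21}&tI\end{pmatrix}$$

is symmetric positive definite. It agrees with $R$ on $E$, so $(R-G)v_n=\mathcal O(\|Hv_n\|)$.

Let $y(t)=y_n+(t-n)v_n$ for $t\in[n,n+1]$. On this interval, $\nabla F(y(t))=\nabla F(y_n)+\mathcal O(\epsilon_n)$. By (20),

$$y'(t)=-G^{-1}\nabla F(y(t))+\mathcal O(\epsilon_n).$$

Moreover, $\|y(t)\|=\mathcal O(t^{-\alpha})$ and $F(y(t))=F(y_n)+\mathcal O(\|v_n\|^2)=\mathcal O(t^{-\ell\alpha})$. Lemma 5 applies to the curve $G^{1/2}y$ and the function $F\circ G^{-1/2}$. So $n^\alpha y_n$ converges, and its limit is nonzero by Theorem 2. Finally, $x_k-y_{\lfloor k/K\rfloor}=o(k^{-\alpha})$ by (7).

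*Proof of (ii).* *Step 1: the function.* Take $H$ from Lemma 7. Let $\Pi$ be the orthogonal projector onto the plane $E=\ker H$, and let $W$ be the inverse of $\Pi R|_E$. Then $W$ is not symmetric, and its symmetric part $W_s$ is positive definite. Since $E$ is a plane, $WW_s^{-1}$ has non-real eigenvalues.

Choose $Q\succ0$ on $E$, close to $W_s^{-1}$ but not proportional to it, and then scale it down. The eigenvalues of $WQ$ are $\sigma\pm\mathrm i\omega$, with $\sigma>0$ and $\omega\neq0$. Extend $Q$ by zero on $E^\perp$, and set

$$q(x)\triangleq\langle x,Qx\rangle,\qquad F(x)\triangleq\tfrac12\langle x,Hx\rangle+\tfrac12\Big(\sqrt{1+q(x)^2}-1\Big).$$

This function is analytic, semi-algebraic, coercive, and positive outside $0$. A direct computation gives

$$\nabla F(x)=Hx+\frac{q(x)}{\sqrt{1+q(x)^2}}\,Qx,\qquad H=\nabla^2F(0)\preceq\nabla^2F(x)\preceq H+3Q.$$

We take $Q$ small enough that $(H+3Q)^{(\mathcal S)}\prec I$ for all $\mathcal S$. Then $F$ is convex and Assumptions 1-6 hold.

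Along a valley with $\ell>2$, we have $\|Hw(t)\|=\mathcal O(t^{\ell-1})$, so $\|\Pi w(t)\|\sim t$. The bound $\|\nabla F(w(t))\|\ge ct^3$ gives $\ell\le4$. The bound $F(w(t))=\mathcal O(t^{2\ell-2}+t^4)$ gives $\ell\ge4$. So each sequence converges linearly or has exponent $4$.

*Step 2: linear convergence occurs only on a null set.* Let $\Psi$ be the map performing one period. It is smooth, with $\Psi(0)=0$ and derivative $T$ at $0$. It is a local diffeomorphism everywhere, since each step has Jacobian determinant $\det(I-\nabla^2F^{(\mathcal S)})>0$.

The formula $|v|_*^2\triangleq\langle v,Hv\rangle+\|\Pi Rv\|^2$ defines a norm. We have $\Pi RT=\Pi R$, so $T$ is nonexpansive for this norm by (16).

Consider the closed set $X\triangleq\{x:\sum_{n\ge0}\|\Psi^n(x)\|\le\varepsilon\}$, with $\varepsilon$ small. For $x,x'\in X$, the differences $u_n=\Psi^n(x)-\Psi^n(x')$ satisfy

$$u_{n+1}=Tu_n+\mathcal O\big((\|\Psi^n(x)\|+\|\Psi^n(x')\|)\,|u_n|_*\big).$$

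Hence $|u_n|_*\le2|u_0|_*$. Applying $\Pi R$, summing, and using $u_n\to0$, we get $\|\Pi Ru_0\|\le c\varepsilon|u_0|_*$. If $u_0\in E$, the left side equals $|u_0|_*$, so $u_0=0$.

Thus $X$ meets each plane parallel to $E$ at most once, and it is null by Fubini's theorem. The initial points with linear convergence lie in $\bigcup_n\Psi^{-n}(X)$, which is also null.

*Step 3: the spiral.* For any other initial point, $\|y_n\|\asymp n^{-1/2}$ and $F(y_n)\asymp n^{-2}$. Put $\xi_n=\Pi y_n$ and $q_n=q(y_n)$. Then $y_n-\xi_n=\mathcal O(1/n)$, so $\|\xi_n\|\asymp n^{-1/2}$ and $q_n\asymp1/n$. Projecting (20) onto $E$ gives

$$\xi_{n+1}=\xi_n-q_nWQ\xi_n+\mathcal O(\epsilon_n+n^{-7/2}),\qquad\sum_{m\ge n}\epsilon_m^2=\mathcal O(n^{-5/2}). \tag{22}$$

The Cauchy-Schwarz inequality on dyadic ranges shows that $\sum_n\sqrt n\,\epsilon_n<\infty$.

Identify $E$ linearly with $\mathbb C$ so that $WQ$ is the multiplication by $\sigma+\mathrm i\omega$. By (22), $\xi_{n+1}/\xi_n$ differs from $e^{-(\sigma+\mathrm i\omega)q_n}$ by a summable term. Therefore, for some $\zeta\in\mathbb C\setminus\{0\}$,

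$$\xi_n=(\zeta+o(1))\,e^{-(\sigma+\mathrm i\omega)\tau_n},\qquad\tau_n\triangleq\sum_{m<n}q_m. \tag{23}$$

We have $\tau_n\to\infty$ and $\tau_{n+1}-\tau_n\to0$. Since $x_k-\xi_{\lfloor k/K\rfloor}=\mathcal O(1/k)$, the cluster set of $x_k/\|x_k\|$ is the unit circle of $E$.

*Step 4: the values.* By (20) and (22), $\|Hy_n\|\le\|\nabla F(y_n)\|=\mathcal O(n^{-5/4})$. Hence $n^2F(y_n)=(nq_n)^2/4+o(1)$.

Define the positive periodic functions

$$h(\tau)\triangleq q(\zeta e^{-\mathrm i\omega\tau}),\qquad\psi(\tau)\triangleq\int_0^\infty\frac{e^{-2\sigma u}}{h(\tau-u)}\,du,$$

which satisfy $\psi'+2\sigma\psi=1/h$. By (23), $q_n\sim e^{-2\sigma\tau_n}h(\tau_n)$. So $\int_{\tau_n}^{\tau_{n+1}}e^{2\sigma\tau}h(\tau)^{-1}d\tau\to1$, and summing gives $n\sim e^{2\sigma\tau_n}\psi(\tau_n)$. Thus $nq_n\sim h(\tau_n)\psi(\tau_n)$.

If $n^2F(y_n)$ converged, $h\psi$ would be constant. Then $\psi'$ would be a constant multiple of $\psi$, so $\psi$ and $h$ would be constant by periodicity. The form $q$ would then be proportional to the squared modulus on $\mathbb C$, which gives $q(e^{-\tau WQ}\xi)=e^{-2\sigma\tau}q(\xi)$ for all $\xi\in E$. Differentiating at $\tau=0$ yields $QW_sQ=\sigma Q$, that is $Q=\sigma W_s^{-1}$ on $E$. This was excluded in Step 1. □

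Part (i) applies to every periodic order when $\dim\ker\nabla^2F(x^*)\le1$, since $\beta$ is then automatically symmetric.

The spiral already occurs for cyclic coordinate descent in $\mathbb R^3$, where the choice of subspace plays no role. Take $H=\frac12\mathbf 1\mathbf 1^\top$ and $A^{(\mathcal S)}=1$. Then $R-I$ is the strictly lower triangular part of $H$. The vectors $v=(1,-1,0)$ and $v'=(0,1,-1)$ span $\ker H$, and $\beta(v,v')-\beta(v',v)=1/2$. The proof of (ii) applies unchanged with this $H$.

## 5 Conclusion

On subanalytic problems, every B2MS sequence that does not converge linearly has an exact polynomial order, taken from a finite set that depends only on the objective near the limit. The KL exponent bounds this set. It gives the slowest order at strict local minimizers, but not at all critical points. For periodic full block steps and smooth data, reversibility of the order is the exact condition under which the rescaled error always converges in the sublinear regime.

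Two questions remain open. The first is which element of the spectrum is selected from a typical initial point. The second is whether a limit direction exists for the memory gradient subspace on blocks of larger dimension, a case covered by Theorems 2 and 3 but not by Theorem 4.
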